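\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Zpos}{\mathbb Z_+}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathbf e}
\newcommand{\1}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}

\title[A second drift condition for QBD-type processes]{Stability of QBD-type processes with infinitely many phases: a second drift condition for asymptotically self-similar rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Markov processes with a countable {\em phase} and a {\em level} that is skip-free downwards and affects the transitions only when it is zero. We assume that the rates are asymptotically self-similar in the phase, obey a moment bound, and satisfy a strict condition for positive recurrence of the phase away from level zero. The rates, the jumps of the phase and the upward jumps of the level may all be unbounded.

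For this class we identify the condition that has to be added to Neuts' mean drift condition. It is expressed through a ruin variable of a limiting L\'evy process. The two conditions imply positive recurrence and, under a non-degeneracy assumption, the strict reversal of either one rules it out. We compute the criterion for QBD (quasi-birth-and-death) processes with drifts inversely proportional to the phase, and for a tandem queue with batch transfers whose stability is not determined by its mean drifts. Both applications contain null recurrent processes that satisfy the hypotheses of the stability theorems of Shneer and Kapodistria.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a two-part drift criterion for the stability of Markov processes with two interdependent coordinates, a countable {\em phase} $X$ and a non-negative integer {\em level} $Y$. The first part is the classical average drift of the level. The second part measures the effect of level zero when the phase is large.

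With finitely many phases, the first part is enough: a QBD process is positive recurrent exactly when the drift of the level, averaged over the stationary phase, is negative \cite{neuts}. With infinitely many phases, \cite{tweedie} gives a criterion that includes a boundary condition, stated in terms of the solution of a non-linear operator equation. In \cite{fst}, a negative average drift is shown to suffice when the phase is autonomous, and \cite{bjl} obtains results of this kind for queues with monotone coupled rates.

Explicit criteria are also known when the increments become homogeneous in the phase, that is, for random walks in the quarter-plane. The case of non-zero drift goes back to Malyshev \cite{malyshev}; see \cite{fmm,zachary,borovkov,ozawa} for extensions and \cite{kp} for the link with Neuts' condition. For zero drift, see \cite{fmm,aim,cmw}. These results do not cover jumps proportional to the phase, such as binomial catastrophes or batch transfers. Nor do they cover drifts that vanish like the reciprocal of the phase.

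Shneer and Kapodistria \cite{sk} pointed to the lack of verifiable criteria for two-dimensional processes that combine unbounded jumps with interdependence. They stated that a negative average drift suffices if the phase is autonomous at high levels and its jumps to the right are bounded at low levels. This is not true without a further hypothesis. In the proof of \cite[Theorem 1]{sk}, a drift bound for the phase is obtained at high levels and then used at all levels. Malyshev's classification already shows that level zero can carry the phase to infinity. The question raised in \cite{sk} therefore remains: what is the missing condition?

We answer it for rates that are asymptotically self-similar in the phase. Informally, suppose that the phase needs a time of order $x^a$, $a\ge1$, to come down from a large value $x$, and that meanwhile the largest fall of the level is about $xD$ for a positive random variable $D$. If the jumps from level zero are bounded and their drift tends to $(\nu_1,\nu_2)$ with $\nu_2>0$, the missing condition is
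\begin{equation}\label{eq:intro}
\nu_1\,\E D^{a}<\nu_2\,\E D^{a-1}.
\end{equation}
For a random walk with both drifts negative, $D$ is a constant and \eqref{eq:intro} is Malyshev's condition. In general $D$ is the ruin variable of a risk process with stochastic discounting. Theorem \ref{thm:main} is the precise statement. It also allows large jumps from level zero, and it gives conditions for recurrence and for the existence of stationary moments.

The randomness of $D$ matters. We exhibit a nearest-neighbour QBD process with rational rates whose stability threshold is $2/\pi$. We also find the threshold of a tandem queue that has the same mean drift as an ordinary tandem queue in every state, but a strictly smaller stability region. Both processes are null recurrent at and beyond the threshold.

Our scaling assumption is a two-dimensional version of the one used by Bertoin and Kortchemski \cite{bk} for chains on the integers. Homogeneous harmonic functions were used to analyse oblique reflection in \cite{vw,aim}. The link between ruin probabilities and perpetuities is due to Harrison \cite{harrison} and Paulsen \cite{paulsen}. The main new step is Proposition \ref{prop:key}, which gives the exact first-order effect of one excursion of the level on the moments of the phase. It needs neither ellipticity nor a limit theorem for the reflected process.

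Section \ref{sec:model} contains the assumptions and the main theorem, which is proved in Sections \ref{sec:aux}--\ref{sec:proof}. The two applications follow in Sections \ref{sec:qbd} and \ref{sec:tandem}. Section \ref{sec:gen} treats the half-plane and lists the cases left open.

\subsection{Notation}
The phase takes values in a countably infinite set $S$ with a {\em size} function $w:S\to[1,\infty)$ such that each set $\{w\le n\}$ is finite. We write $x\to\infty$ for $w(x)\to\infty$, and we fix a phase $o$ of minimal size. The basic case is $S=\Zpos$ and $w(x)=\max\{x,1\}$.

We put $z_+=\max\{z,0\}$. Positive constants $c,C$ may change from line to line. In $\int_0^\tau\phi\,dt$, the function $\phi$ is evaluated at $(X_t,Y_t)$. Dynkin's formula is always applied first up to the exit of the phase from a finite set, where the rates are bounded.

\section{Assumptions and main results}

\subsection{The model and the two drifts}\label{sec:model}

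Let $\{(X_t,Y_t)\}_{t\ge0}$ be an irreducible Markov process on $S\times\Zpos$ with a conservative generator $Q$ and finite total rates. A discrete-time chain with transition matrix $P$ is covered by taking $Q=P-I$.

\begin{description}
\item[Assumption 1 (independence above level zero)] For $y\ge1$ the process jumps from $(x,y)$ to $(x',y+k)$ at rate $A_k(x,x')$, $k\ge-1$. It jumps from $(x,0)$ to $(x',k)$ at rate $B_k(x,x')$, $k\ge0$. With the usual diagonal entries in $A_0$, the generator $A=\sum_kA_k$ is irreducible.
\end{description}

The process on $S\times\Z$ that uses the rates $A_k$ at all levels is called the {\em free} process. Given time scales $\theta,\theta_0:S\to(0,\infty)$, put
$$
\Pi_x=\theta(x)\sum_{(x',k)\ne(x,0)}A_k(x,x')\,\delta_{\left(w(x')/w(x),\;k/w(x)\right)},
$$
and define $\Pi^0_x$ in the same way from $\theta_0$ and the $B_k$. These are finite measures on $[0,\infty)\times[-1,\infty)$, whose points we write as $(r,s)$. Let $\B$ be the closed disc of radius $1/2$ around $\e=(1,0)$.

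\begin{description}
\item[Assumption 2 (asymptotic self-similarity)] As $x\to\infty$, we have $\theta(x)=w(x)^{\alpha+o(1)}$ and $\theta_0(x)=w(x)^{\alpha_0+o(1)}$ for some real $\alpha,\alpha_0$. The compound Poisson process that jumps by $(r-1,s)$ at rate $\Pi_x(dr,ds)$ converges in law to a L\'evy process $(\xi,\eta)$. The one built from $\Pi^0_x$ converges in law to a L\'evy process $(\xi^0,\eta^0)$.

\item[Assumption 3 (moments of large jumps)] Let $a=\max\{\alpha,\alpha_0,1\}$. For some $\bar p>a$,
$$
\sup_x\int_{\B^c}(r^{\bar p}+|s|)\,(\Pi_x+\Pi_x^0)(dr,ds)<\infty .
$$
\end{description}

Assumption 2 amounts to the convergence of the truncated means, the truncated second moments and the measures of large jumps \cite[Theorem VII.2.9]{js}. We denote the limiting jump measures, in the coordinates $(r,s)$, by $\Pi$ and $\Pi^0$. The process $\eta$ has no negative jumps. The process $\eta^0$ is a subordinator, and $d_0\ge0$ denotes its drift coefficient. For $0<p<\bar p$ the limits
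$$
\kappa(p)=\lim_{x\to\infty}\int(r^p-1)\,d\Pi_x,\qquad \kappa_0(p)=\lim_{x\to\infty}\int(r^p-1)\,d\Pi^0_x
$$
exist and are convex, and $\kappa(p)/p$ is non-decreasing.

\begin{description}
\item[Assumption 4 (positive recurrence of the phase)] $\kappa(a)<0$.
\end{description}

Thus $\kappa$ is negative exactly on an interval $(0,\gamma)$ with $\gamma>a$. By Lemma \ref{lem:free} below, $A$ has a stationary distribution $\pi^*$ and {\em Neuts' drift}
$$
\bar f=\sum_x\pi^*(x)f(x),\qquad\text{where } f(x)=\sum_{x',k}kA_k(x,x'),
$$
is finite. To define the second drift, let $(U,V)$ solve
$$
dU_t=U_{t-}\,d\xi_t,\qquad dV_t=U_{t-}\,d\eta_t,\qquad (U_0,V_0)=\e,
$$
and put
$$
D=-\inf_{t\ge0}V_t,\qquad Z=\lim_{t\to\infty}V_t .
$$
By Lemma \ref{lem:limit}, either $D=0$ a.s.\ or $D>0$ a.s. In the second case define, for $0<p<\gamma$ and $u,v\ge0$,
$$
h_p(u,v)=\frac{\E(uD-v)_+^p}{\E D^p},\qquad g_p(u,v)=u^p-h_p(u,v),
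$$
$$
J(p)=d_0\,\frac{p\,\E D^{p-1}}{\E D^p}+\int g_p\,d\Pi^0 .
$$
If $D=0$, put $J(p)=\infty$ when $d_0>0$ and $J(p)=0$ when $d_0=0$. The {\em boundary drift} is
$$
\Delta(p)=\kappa_0(p)-J(p).
$$
The term $\kappa_0(p)$ is the growth rate of $w^p$ at level zero, and $J(p)$ is the rate at which $w^p$ is lost during excursions of the level. One more assumption is needed for the converse only.

\begin{description}
\item[Assumption 5 (non-degeneracy)] $J(a)>0$, and either $\max\{\alpha,\alpha_0\}\ge1$ or $\Prob(Z>-D)>0$.
\end{description}

If the drift of the level at level zero is bounded, as in \cite{sk}, then $\int s\,d\Pi^0_x\le C\theta_0(x)/w(x)$. In that case $J(a)>0$ forces $\alpha_0\ge1$, so the second half of Assumption 5 is automatic.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold.
\begin{itemize}
\item[(a)] If $\bar f<0$ and $\Delta(a)<0$, then the process is positive recurrent.
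\item[(b)] If $\bar f>0$, then it is transient. If $\Delta(a)>0$ and Assumption 5 holds, then it is not positive recurrent.
\item[(c)] If $\bar f<0$ and $\Delta(p)<0$ for some $p\in(0,\gamma)$, then it is recurrent.
\item[(d)] Suppose that it is positive recurrent, $J(a)>0$ and $\max\{\alpha,\alpha_0\}\ge1$. For $p\in(a,\gamma)$, the stationary mean of $w(X)^{p-a}$ is finite if $\Delta(p)<0$ and infinite if $\Delta(p)>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Take a homogeneous walk with bounded jumps, interior drift $(\mu_1,\mu_2)$ and drift $(\nu_1,\nu_2)$ at level zero, where $\mu_1,\mu_2<0<\nu_2$. With $\theta=\theta_0=w$ we get $D=\mu_2/\mu_1$ and $\Delta(1)=\nu_1-\nu_2\mu_1/\mu_2$, which gives Malyshev's condition.

If $\eta$ is non-decreasing and $d_0>0$, then $\Delta=-\infty$ and Neuts' condition suffices. This happens when binomial catastrophes of the phase are added to such a walk, at a constant rate at positive levels: then $\theta=1$ and $\eta=0$.
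\end{remark}

\subsection{The limiting process and the free process}\label{sec:aux}

Put $L_x\phi=\int(\phi-\phi(\e))\,d\Pi_x$ and
$$
\|\phi\|=\|\phi\|_{C^2(\B)}+\sup_{r,s}\frac{|\phi(r,s)|}{1+r^{\bar p}+|s|}.
$$
Call $\phi$ {\em admissible} if it is continuous, $C^2$ near $\e$, and $O(1+r^p)$ for some $p<\bar p$. Let $L\phi$ be the generator of $(\xi,\eta)$ applied to $\phi$ at $\e$. Taylor's formula and Assumptions 2 and 3 give
\begin{equation}\label{eq:conv}
\sup_x|L_x\phi|\le C\|\phi\|,\qquad\text{and}\qquad L_x\phi\to L\phi\ \text{ for admissible }\phi .
\end{equation}
Hence the convergence is uniform on $\|\cdot\|$-compact sets of admissible functions. The same holds for $\Pi^0_x$. For $u>0$ put
$$
\cL\phi(u,v)=L\big[(r,s)\mapsto\phi(ur,v+us)\big].
$$

We use three standard properties of $(U,V)$. First, $\E U_t^p=e^{t\kappa(p)}$. Second, for a stopping time $T$, on $\{T<\infty\}$,
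\begin{equation}\label{eq:markov}
(U_{T+t},V_{T+t})=(U_TU'_t,\;V_T+U_TV'_t),
\end{equation}
where $(U',V')$ is an independent copy of $(U,V)$. Third, if $\phi$ is admissible and $\rho$ is the exit time from a small disc around $\e$, then It\^o's formula gives
\begin{equation}\label{eq:ito}
L\phi=\lim_{t\downarrow0}t^{-1}\,\E\big[\phi(U_{t\wedge\rho},V_{t\wedge\rho})-\phi(\e)\big].
\end{equation}

\begin{lemma}\label{lem:limit}
Let $0<p<\gamma$.
\begin{itemize}
\item[(i)] $\E D^p<\infty$. The limit $Z$ exists and $\E Z=\E\eta_1/|\kappa(1)|$.
\item[(ii)] Either $\Prob(D\le t)\le Ct$ for all $t>0$, or $D=0$ a.s. In the latter case $L(e^{-bs})\le0$ for all $b>0$.
\item[(iii)] If $\Prob(Z<0)>0$, then $D$ has the law of $-Z$ given $Z<0$.
\item[(iv)] Let $\psi$ be continuous, with $0\le\psi(z)\le z_+^p$ and $\psi=0$ on $(-\infty,\delta]$ for some $\delta\ge0$. Then $H(u,v)=\E\psi(uD-v)$ satisfies $\cL H=0$ at every point with $u>0$ and $v>-\delta$ near which it is $C^2$.
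\end{itemize}
\end{lemma}

\begin{proof}
(i) We may take $p\ge1$. Since $U^{p'}$ is a supermartingale for every $p'\in(0,\gamma)$, the variable $\sup_tU_t$ has all moments of order below $\gamma$. Define $\tilde V\le V$ by deleting the jumps of $\eta$ larger than $1$. The Burkholder--Davis--Gundy and H\"older inequalities give $\sup_{t\le1}|\tilde V_t|\in L^p$. By the analogue of \eqref{eq:markov}, the oscillation of $\tilde V$ on $[n,n+1]$ has $L^p$ norm at most $Ce^{n\kappa(p)/p}$. Summing over $n$ shows that $D\in L^p$ and that $\tilde V$ converges. The process $V-\tilde V$ is non-decreasing, and its mean is bounded by Assumption 3. So $V$ converges a.s.\ and in $L^1$, and $\E Z=\E\eta_1\int_0^\infty e^{t\kappa(1)}dt$.

(ii) Let $T_\ell=\inf\{t:V_t<-\ell\}$. On $\{T_\ell<\infty\}=\{D>\ell\}$ we have $V_{T_\ell}=-\ell$, $U_{T_\ell}>0$ and $D=\ell+U_{T_\ell}D'$. If $\Prob(D>0)>0$, choose $\ell_0>0$ and $u_0$ with $c=\Prob(D>\ell_0,\ \sup U\le u_0)>0$. Then
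$$
\Prob(\ell<D\le\ell+t)\ge c\,\Prob(D\le t/u_0),\qquad 0\le\ell\le\ell_0 .
$$
Summing over $\ell=0,t,\dots,\lfloor\ell_0/t\rfloor t$ gives $\Prob(D\le t/u_0)\le t/(c\ell_0)$. If $D=0$ a.s., then $V\ge0$, and the claim follows from \eqref{eq:ito}.

(iii) This is the argument of \cite{harrison,paulsen}. On $\{T_\ell<\infty\}$ we have $Z=-\ell+U_{T_\ell}Z'$, so $\Prob(Z<-\ell)=\Prob(D>\ell)\Prob(Z<0)$.

(iv) Take the disc in \eqref{eq:ito} so small that $v+uV>-\delta$ on $[0,\rho]$. This is possible because $V$ has no negative jumps. The path before $t\wedge\rho$ then does not contribute to $\psi(-\inf(v+uV))$. By \eqref{eq:markov}, $H(u,v)=\E H(uU_{t\wedge\rho},v+uV_{t\wedge\rho})$. Now apply \eqref{eq:ito}.
\end{proof}

Suppose that $D>0$. By (i) and (ii), $\E D^{p-1}$ is finite for $0<p<\gamma$. Also
\begin{equation}\label{eq:elem}
D^p-(D-t)_+^p\le\max\{1,p\}\,tD^{p-1}.
\end{equation}
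By dominated convergence, $g_p(r,s)/s$ extends continuously to $\{r>0,s\ge0\}$, with value $p\E D^{p-1}/\E D^p$ at $\e$. Since $\int_\B s\,d\Pi^0<\infty$ and $g_p\le r^p$, the functions $J$ and $\Delta$ are finite and continuous on $(0,\gamma)$. Whether $J(p)>0$ does not depend on $p$.

\begin{lemma}\label{lem:free}
The generator $A$ is positive recurrent and $\pi^*(|f|)<\infty$. Let $\sigma$ be the first time at which the phase of the free process enters $o$ from another phase. From every initial state, $\sup_{t\le\sigma}|Y_t-Y_0|$ is integrable, the process $Y_{t\wedge\sigma}-\int_0^{t\wedge\sigma}f$ is a uniformly integrable martingale, and $Y_t/t\to\bar f$ a.s.
\end{lemma}

\begin{proof}
Take $p\in(a,\gamma)$. Then $Aw^p=(\kappa(p)+o(1))w^p/\theta$ and $w^p/\theta\to\infty$. By Foster's criterion \cite{mt}, $A$ is non-explosive and positive recurrent, and $\pi^*(w^p/\theta)<\infty$. By \eqref{eq:conv}, $|f|\le Cw/\theta$. In particular $I=\int_0^\sigma(w/\theta)\,dt$ is integrable. So is $w^*=\sup_{t\le\sigma}w(X_t)$, because $Aw^p\le C$ gives $\Prob(w^*>n)\le Cn^{-p}$.

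Split the jumps of $Y$ according to whether $k>w(X_{t-})$ or not. Up to time $\sigma$, the large jumps have expected sum at most $C\E I$. The compensator of the small jumps has variation at most $CI$. The compensated small jumps form a martingale with predictable variation at most $C\int_0^\sigma(w^2/\theta)\,dt\le Cw^*I$. The expected supremum of its modulus is therefore at most $C\E(w^*I)^{1/2}<\infty$. This proves the claims up to time $\sigma$. The last claim is the renewal reward theorem.
\end{proof}

\subsection{Excursions of the level}\label{sec:exc}

Fix $p\in(0,\gamma)$ and $\varsigma>0$ with $p\pm\varsigma\in(0,\gamma)$. Let $K=\{w\le n_0\}$ contain $o$ and be so large that, outside $K$,
$$
Aw^{p\pm\varsigma}\le0,\qquad \tfrac12|\kappa(p)|\le-\theta\,Aw^p/w^p\le2|\kappa(p)|.
$$
Let $\tau$ be the exit time from $\cO=\{(x,y):x\notin K,\ y\ge1\}$. It is finite by Lemma \ref{lem:free}. Define
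$$
N(x,y)=w(x)^p-\E_{(x,y)}w(X_\tau)^p .
$$
Since $w(X_{t\wedge\tau})^{p+\varsigma}$ is a supermartingale, $w(X_{t\wedge\tau})^p$ is uniformly integrable. Hence
\begin{equation}\label{eq:N}
N(x,y)=\E_{(x,y)}\int_0^\tau(-Aw^p)\,dt\ \ge\ c\,\E_{(x,y)}\int_0^\tau\frac{w^p}{\theta}\,dt .
\end{equation}
Thus $0\le N\le w^p$, with $N=0$ outside $\cO$ and $QN=Aw^p$ on $\cO$.

\begin{proposition}\label{prop:key}
If $D>0$, then
$$
\frac{N(x,k)}{g_p(w(x),k)}\longrightarrow1\qquad\text{as }x\to\infty,\text{ uniformly in }k\ge1 .
$$
If $D=0$, there is $c>0$ such that, for each $b>0$, all sufficiently large $x$ and all $k\ge1$, we have $N(x,k)\ge c\,w(x)^p(1-e^{-bk/w(x)})$.
\end{proposition}

For $k=1$ and $D>0$, the quantity $N$ is smaller than $w^p$ by a factor of order $w$, so weak convergence of the rescaled process does not determine it. We compare $N$ with a smooth test function and bound every error by a small multiple of $N$ itself.

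\begin{proof}
Let $D>0$, and fix $\varepsilon\in(0,1/2)$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

{\em Step 1: the test function.} For $\delta\in(0,1)$ and $M>1$, put $\psi(z)=z_+^p\chi(z/\delta)$ and
$$
H(u,v)=\frac{\E\psi(uD-v)}{\E D^p},\qquad \Theta(u,v)=H(u,0)-H(u,v)\big(1-\chi(v/M)\big).
$$
Then $\Theta(u,0)=0$, and $0\le\Theta(u,v)\le u^p$ for $v\ge0$. We have $|\psi^{(j)}(z)|\le C_\delta(1+z_+)^{p-j}$ for $j\le2$. Since $\E D^p<\infty$, the function $H$ is $C^2$ for $u>0$. Since also $\E D<\infty$, its gradient is bounded wherever $u$ is bounded above and $v$ is bounded below. By Lemma \ref{lem:limit}(iv), $\cL H=0$ for $v\ge0$.

We claim that, on taking first $\delta$ small and then $M$ large,
\begin{align}
|\cL\Theta(u,v)-\kappa(p)u^p|&\le\varepsilon u^p&&\text{for }\varepsilon\le u\le1/\varepsilon,\ v\ge0,\label{eq:T1}\\
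|\Theta(1,t)-g_p(1,t)|&\le\varepsilon g_p(1,t)&&\text{for }t>0.\label{eq:T2}
\end{align}

The function $\tilde\psi(z)=\psi(z)-z^p$ satisfies $|z^j\tilde\psi^{(j)}(z)|\le C\delta^p$ for $z>0$ and $j\le2$. Hence $(r,s)\mapsto H(ur,0)-(ur)^p$ has norm at most $C\delta^p$. So the term $H(u,0)$ contributes $\kappa(p)u^p+O(\delta^p)$ to $\cL\Theta$. Write $\tilde H(r,s)=H(ur,v+us)$ and $\tilde\chi(r,s)=\chi((v+us)/M)$. As $L\tilde H=0$, the other term contributes
$$
L(\tilde H\tilde\chi)=\tilde H(\e)\,L\tilde\chi+L\big[(\tilde H-\tilde H(\e))(\tilde\chi-\tilde\chi(\e))\big].
$$
With constants depending on $\varepsilon$ and $\delta$, but not on $u,v,M$, we have $\|\tilde\chi-\tilde\chi(\e)\|\le C/M$. The product in brackets is at most $C|(r,s)-\e|^2/M$ in modulus on $\B$, and at most $C(1+r^p)\min\{1,|s|/M\}$ elsewhere. So this contribution tends to $0$ as $M\to\infty$, uniformly in $(u,v)$. This proves \eqref{eq:T1}.

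Next, $|\tilde\psi'(z)|\le Cz^{p-1}\1_{\{z\le2\delta\}}$. Integrating over $[(D-t)_+,D]$ and using \eqref{eq:elem}, we get
$$
|H(1,0)-H(1,t)-g_p(1,t)|\le C\min\big\{\delta^p,\ t\,\E[D^{p-1};D\le t+2\delta]\big\}.
$$
Use the second bound for $t\le\delta^{p/2}$ and the first otherwise. The right-hand side is then $o(\min\{t,1\})$ as $\delta\to0$, uniformly in $t$. Moreover $H(1,t)\chi(t/M)\le h_p(1,M)\1_{\{t>M\}}$, and $h_p(1,M)\to0$. Since $g_p(1,t)\ge c\min\{t,1\}$, we obtain \eqref{eq:T2}.

{\em Step 2: comparison.} Start from $(x,k)$ and put $n=w(x)$. To a state $(x',y)$ attach the coordinates $u=w(x')/n$ and $v=y/n$. Put
$$
\Lambda(x',y)=n^{-p}N(x',y)-\Theta(u,v),\qquad \mathcal N=n^{-p}N(x,k).
$$
Then $|\Lambda|\le u^p$, and $\Lambda=0$ at level zero. For $y\ge1$, the generator $Q$ applied to the second term of $\Lambda$ is $-L_{x'}[\Theta(ur,v+us)]/\theta(x')$.

The functions $(r,s)\mapsto\Theta(ur,v+us)$ with $\varepsilon\le u\le1/\varepsilon$ and $v\ge0$ form a $\|\cdot\|$-compact set. Indeed, they depend continuously on $(u,v)$, and they do not depend on $v$ once $v\ge2M+1/\varepsilon$. By \eqref{eq:conv} and \eqref{eq:T1}, for large $n$,
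$$
|Q\Lambda|\le2\varepsilon u^p/\theta\qquad\text{on }\{\varepsilon\le u\le1/\varepsilon,\ y\ge1\}.
$$
Let $\rho$ be the exit time from this set, and let $u_\rho=w(X_\rho)/n$. For large $n$ we have $\rho\le\tau$. Dynkin's formula and \eqref{eq:N} give
$$
|\Lambda(x,k)|\le C\varepsilon\mathcal N+\E\big[u_\rho^p;\ u_\rho\notin[\varepsilon,1/\varepsilon]\big].
$$
Up to time $\tau$, the processes $u^p$ and $u^{p\pm\varsigma}$ are supermartingales starting at $1$. Therefore
$$
\E\big[u_\rho^p(u_\rho^{\varsigma/2}-u_\rho^{-\varsigma/2})^2\big]=\E u_\rho^{p+\varsigma}+\E u_\rho^{p-\varsigma}-2\E u_\rho^p\le2(1-\E u_\rho^p)\le2\mathcal N .
$$
It follows that $|\mathcal N-\Theta(1,k/n)|\le C(\varepsilon+\varepsilon^\varsigma)\mathcal N$, with $C$ independent of $\varepsilon$ and $k$. Together with \eqref{eq:T2} and the homogeneity of $g_p$, this proves the first assertion.

{\em Step 3: the case $D=0$.} Let $\chi_1:[0,\infty)\to[0,1]$ be smooth, with $\chi_1(1)=0$ and $\chi_1=1$ outside $(1/2,2)$. Put $\Theta(u,v)=1-e^{-bv}-\chi_1(u)$. By Lemma \ref{lem:limit}(ii) and \eqref{eq:conv}, for large $n$ we have $\theta\,Q\Theta\ge-C$ on $\{1/2\le u\le2,\ y\ge1\}$, with $C$ independent of $b$. At the exit from this set, $\Theta\le0$. Dynkin's formula and \eqref{eq:N} give $1-e^{-bk/n}\le C\mathcal N$.
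\end{proof}

We now average over the jumps that start an excursion. Put
$$
J_x=\theta_0(x)\,w(x)^{-p}\sum_{x',\,k\ge1}B_k(x,x')N(x',k).
$$

\begin{lemma}\label{lem:boundary}
We have $\liminf_{x\to\infty}J_x\ge J(p)$. If $D>0$, then $J_x\to J(p)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:conv} for $\Pi^0_x$ to $s\phi(r,s)$, with $\phi$ smooth and compactly supported. As $\eta^0$ is a subordinator, we find that $s\,\Pi^0_x\to d_0\delta_\e+s\,\Pi^0$ vaguely.

Let $D>0$. Split $g_p$ by a smooth cut-off near $\e$. Apply the vague convergence to $g_p/s$ near $\e$, and apply \eqref{eq:conv} to the remainder. This gives $\int g_p\,d\Pi^0_x\to J(p)$. The jumps with $w(x')\le w(x)^{1/2}$ contribute $O(w(x)^{-p/2})$ both to this integral and to $J_x$, because $\Pi_x^0(\B^c)$ is bounded. Proposition \ref{prop:key} applies to all the other jumps, so $J_x\to J(p)$.

If $D=0$, the same argument with $r^p(1-e^{-bs/r})$ in place of $g_p$ gives $\liminf J_x\ge c\,b\,d_0$ for every $b$.
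\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

Put $\hat\theta(x,y)=\theta(x)$ for $y\ge1$ and $\hat\theta(x,0)=\theta_0(x)$. For $0<\vartheta\le1$, the function $F=w^p-\vartheta N$ satisfies $(1-\vartheta)w^p\le F\le w^p$ and
\begin{equation}\label{eq:QF}
QF=(1-\vartheta)Aw^p\ \text{ on }\cO,\qquad QF(x,0)=\big(\kappa_0(p)-\vartheta J_x+o(1)\big)\frac{w(x)^p}{\theta_0(x)}.
\end{equation}
Suppose that $\Delta(p)<0$. By Lemma \ref{lem:boundary}, there are $\vartheta<1$ and a finite set $K'\supset K$ such that
\begin{equation}\label{eq:lyap}
QF\le C\1_{K'}(x)-c\,w^p/\hat\theta .
\end{equation}
In particular $w(X)$ is bounded on bounded time intervals, so the process does not explode.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $p\in(a,\gamma)$ with $\Delta(p)<0$. Fix an initial state, and let $\omega_t$ be the law of the process averaged over $[0,t]$. By \eqref{eq:lyap},
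\begin{equation}\label{eq:occ}
\sup_{t\ge1}\omega_t(w^p/\hat\theta)<\infty .
\end{equation}
As $p>a$, we have $1+w/\hat\theta=o(w^p/\hat\theta)$. Along a sequence $t\to\infty$, the phase marginals of $\omega_t$ therefore converge to a probability measure $\omega$, and functions that are $O(w/\hat\theta)$ are uniformly integrable.

Suppose that the process is not positive recurrent. Then $\omega_t(x,0)\to0$ for each $x$. Hence, along the sequence, $\omega_t(\phi)\to\omega(\phi_1)$ whenever $\phi=O(w/\hat\theta)$ and $\phi(x,y)=\phi_1(x)$ for $y\ge1$.

Take first $\phi=Q\1_{\{x=x_0\}}$. It is $O(1/\hat\theta)$ by Assumption 3, and $|\omega_t(\phi)|\le1/t$ by Dynkin's formula. So $\omega A=0$, and $\omega=\pi^*$. Now take $\phi=Qy$, which is $O(w/\hat\theta)$ by \eqref{eq:conv}. Dynkin's formula gives $0\le Y_0+t\,\omega_t(\phi)$. Hence $\bar f\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
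Let $T$ be the entrance time of the phase into $K'$. By \eqref{eq:lyap}, $w(X)$ is a.s.\ bounded before $T$, and $\int_0^T(w^p/\hat\theta)\,dt<\infty$. Hence $T<\infty$, and the phase visits $K'$ at arbitrarily large times. It suffices to find a finite set that is reached from all states of $K'\times\Zpos$ with probability bounded below. From a high level, the phase moves from $K'$ to $o$ with probability bounded below, so we may start from $(o,y)$.

In the free process, the levels at successive entrances to $o$ form a random walk with negative mean, by Lemma \ref{lem:free}. Its Green function is bounded. Let $\Gamma$ be the largest fall of the level below its initial value during one cycle; it is integrable. The probability that some cycle starts above $j_0$ and reaches level zero is at most $C\sum_{j>j_0}\Prob(\Gamma\ge j)$. This is below $1/2$ for large $j_0$, uniformly in $y$. On the complementary event, the process agrees with the free one until it enters $\{o\}\times\{0,\dots,j_0\}$.
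\end{proof}

For the converse, suppose that the process is positive recurrent, with stationary distribution $\varpi$. Put
$$
\cM_0(p)=\sum_x\varpi(x,0)\frac{w(x)^p}{\theta_0(x)},\qquad \cM_1(p)=\sum_{x,\,y\ge1}\varpi(x,y)\frac{w(x)^p}{\theta(x)}.
$$
Let $G$ be a proper subset of the state space, with exit time $\tau_G$, and let $\phi\ge0$. Decomposing a regeneration cycle into excursions in $G$ gives
\begin{equation}\label{eq:exc}
\varpi(\phi\1_G)=\sum_{z\notin G}\sum_{z'\in G}\varpi(z)\,Q(z,z')\,\E_{z'}\int_0^{\tau_G}\phi\,dt .
\end{equation}
Let $\zeta_n$ be the first time at which $w(X)>n$.

\begin{lemma}\label{lem:div}
Let the process be positive recurrent and let $0<J(p)<\infty$. Suppose that, for some state $z$ and the entrance time $T$ of the phase into some non-empty finite set $K'$,
\begin{equation}\label{eq:escape}
\liminf_{n\to\infty}\E_z\big[w(X_{\zeta_n})^p;\ \zeta_n<T\big]>0 .
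\end{equation}
Then $\cM_0(p)=\cM_1(p)=\infty$. Condition \eqref{eq:escape} holds if $\Delta(p)>0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:exc} with $G=\cO$ and $\phi=-Aw^p$, and use \eqref{eq:N}. The states $z$ with phase in $K$ contribute a finite amount. A state $(x,0)$ contributes $\varpi(x,0)J_xw(x)^p/\theta_0(x)$. By Lemma \ref{lem:boundary}, $\cM_0(p)$ and $\cM_1(p)$ are both finite or both infinite.

If both are finite, then $\E_z\int_0^T(w^p/\hat\theta)\,dt<\infty$. Put $\phi_n=w^p\chi(2w/n)$. By \eqref{eq:conv}, $|Q\phi_n|\le Cw^p/\hat\theta$ uniformly in $n$. Also $Q\phi_n\to0$ pointwise. For large $n$, the expectation in \eqref{eq:escape} is at most $\E_z\int_0^T|Q\phi_n|\,dt$, which tends to $0$. This contradicts \eqref{eq:escape}.

Finally let $\Delta(p)>0$, and take $\vartheta=1$ in \eqref{eq:QF}. Then $QF\ge0$ when the phase is outside a finite set $K'\supset K$. Dynkin's formula from $z=(x,0)$ gives
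$$
w(x)^p=F(z)\le\max_{K'}w^p+\E_z\big[w(X_{\zeta_n})^p;\ \zeta_n<T\big].
$$
So \eqref{eq:escape} holds when $x$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (d)]
If $\bar f>0$, then by Lemma \ref{lem:free} the process started at a high level avoids level zero with positive probability. So it is transient.

From now on let the process be positive recurrent, with $J(a)>0$. Note that $\Delta(p)>0$ then implies $0<J(p)<\infty$, and hence $D>0$.

Suppose first that $a=\max\{\alpha,\alpha_0\}$, and let $p\in[a,\gamma)$. If $\Delta(p)<0$, choose $p'>p$ with $\Delta(p')<0$. By \eqref{eq:occ} and Fatou's lemma, $\varpi(w^{p'}/\hat\theta)<\infty$, and so $\varpi(w^{p-a})<\infty$. If $\Delta(p)>0$, choose $p'<p$ with $\Delta(p')>0$. One of $w^{p'}/\theta$ and $w^{p'}/\theta_0$ is $O(w^{p-a})$, so Lemma \ref{lem:div} gives $\varpi(w^{p-a})=\infty$. This proves (d). For $p=a$ the last conclusion is absurd, which proves (b) in this case.

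It remains to exclude $\Delta(1)>0$ when $a=1$ and $\Prob(Z>-D)>0$. As $Z\ge-D$, the number $\varepsilon=\E(Z+D)/3$ is positive. Take $p=1$. Truncating the function $s$ from above shows that $\liminf L_xs\ge\E\eta_1$. By Lemma \ref{lem:limit}(i), we may thus choose $K$ so large that $f\ge(\E Z-\varepsilon)(-Aw)$ outside $K$. Since $g_1(w,k)\le k/\E D$, Proposition \ref{prop:key} gives $k\ge(\E D-\varepsilon)N(x,k)$ for large $x$. By Lemma \ref{lem:free} and \eqref{eq:N}, for such $x$,
$$
\E_{(x,k)}Y_\tau=k+\E_{(x,k)}\int_0^\tau f\,dt\ge\varepsilon N(x,k).
$$
The free level has finite speed, so from $(x',y)$ with $x'\in K$ the mean time to reach level zero is at least $cy$. Hence from $(x,k)$, with $x$ large, it is at least $cN(x,k)$.

Now apply \eqref{eq:exc} with $G=\{y\ge1\}$ and $\phi=1$. Jumps into a fixed finite set of phases contribute $o(1)$ to $J_x$, so Lemma \ref{lem:boundary} yields $\cM_0(1)<\infty$. This contradicts Lemma \ref{lem:div}.
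\end{proof}

The next result settles the critical case $\Delta(a)=0$ in both applications.

\begin{proposition}\label{prop:crit}
Let Assumptions 1--4 hold, let $0<J(a)<\infty$, and let one of $w^a/\theta$ and $w^a/\theta_0$ be bounded. Put $h(x,y)=h_a(w(x),y)$. If $\Delta(q)<0$ and $\hat\theta\,Qh\ge-Cw^q$ for some $q\in(0,a)$, then the process is not positive recurrent.
\end{proposition}

\begin{proof}
Suppose that it is. Take $K'$ from \eqref{eq:lyap} with exponent $q$, so that $\E_{(x,0)}\int_0^T(w^q/\hat\theta)\,dt\le Cw(x)^q$. Dynkin's formula for $h$ gives
$$
w(x)^a\le\max_{K'}w^a+Cw(x)^q+\E_{(x,0)}\big[w(X_{\zeta_n})^a;\ \zeta_n<T\big].
$$
So \eqref{eq:escape} holds with $p=a$ when $x$ is large. But one of $\cM_0(a)$ and $\cM_1(a)$ is finite, which contradicts Lemma \ref{lem:div}.
\end{proof}

\subsection{Application: QBD processes with asymptotically zero drift}\label{sec:qbd}

Consider a QBD process on $\Zpos^2$ that satisfies Assumption 1 and has bounded rates and bounded jumps. At phase $x$ and a positive level, let $\mu(x)$ be its drift vector and $\Sigma(x)$ the rate-weighted matrix of second moments of its jumps. Let $\nu(x)$ be the drift vector at $(x,0)$. Assume that, for some $\varepsilon\in(0,1]$,
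\begin{equation}\label{eq:lamperti}
x\mu(x)=\beta+O(x^{-\varepsilon}),\qquad\Sigma(x)=\Sigma+O(x^{-\varepsilon}),\qquad\nu(x)=\nu+O(x^{-\varepsilon}),
\end{equation}
where $\Sigma$ is positive definite and $\nu_2>0$. Put $P(t)=\Sigma_{11}t^2-2\Sigma_{12}t+\Sigma_{22}$ and
$$
\varphi(t)=\frac1{P(t)}\exp\left(\int_0^t\frac{2(\beta_1z-\beta_2)}{P(z)}\,dz\right),\qquad I_p=\int_0^\infty t^p\varphi(t)\,dt .
$$

\begin{theorem}\label{thm:qbd}
In this setting, let $2\beta_1<-\Sigma_{11}$ and $\bar f<0$. The process is positive recurrent if $\nu_1I_2<\nu_2I_1$, and it is null recurrent otherwise.
\end{theorem}

\begin{proof}
Take $w=\max\{x,1\}$, $\theta=w^2$ and $\theta_0=w$, so that $a=2$. Then $(\xi,\eta)$ is a Brownian motion with drift $\beta$ and covariance $\Sigma$, and $(\xi^0_t,\eta^0_t)=\nu t$. Assumption 3 holds for every $\bar p$. We have $\kappa(p)=p\beta_1+p(p-1)\Sigma_{11}/2$, so we may take $\gamma=1-2\beta_1/\Sigma_{11}>2$.

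By \eqref{eq:markov}, $Z$ has the law of $V_t+U_tZ'$. Differentiating at $t=0$ shows that the law of $-Z$ solves the stationary equation of the diffusion with generator $\frac12P(z)\partial_z^2+(\beta_1z-\beta_2)\partial_z$. Its density is therefore proportional to $\varphi$; this is the Pearson type IV law found in \cite{paulsen}. By Lemma \ref{lem:limit}(iii), the density of $D$ is proportional to $\varphi$ on $(0,\infty)$. Hence
$$
\Delta(p)=p\,(\nu_1-\nu_2I_{p-1}/I_p).
$$
By log-convexity, $I_{p-1}/I_p$ is strictly decreasing. It tends to infinity as $p\downarrow0$, because $\varphi(0)>0$. Theorem \ref{thm:main} gives recurrence, and it decides positive recurrence unless $\Delta(2)=0$.

Let $\Delta(2)=0$. Since $\varphi(t)=O(t^{-1-\gamma})$, the derivatives of $h_2(u,v)$ of order $j\le3$ are $O(u^{2-j})$, uniformly in $v\ge0$. Also $\cL h_2=0$ for $v>0$, by Lemma \ref{lem:limit}(iv). Taylor's formula and \eqref{eq:lamperti} give $\hat\theta\,Qh=O(w^{2-\varepsilon})$. Proposition \ref{prop:crit} applies with $q=2-\varepsilon$.
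\end{proof}

Here is a nearest-neighbour example. At every level, the level increases at rate $1$, and a phase $x\ge1$ decreases at rate $1+2/x$. At positive levels, the phase increases at rate $1$, and the level decreases at rate $1+\1_{\{x=0\}}$. At level zero, the phase increases at rate $1+\nu_1$, where $\nu_1\ge0$.

Then $\bar f=-\pi^*(0)<0$, and the hypotheses of \cite[Theorems 2 and 4]{sk} hold for every $\nu_1$. Here $\beta=(-2,0)$, $\Sigma_{11}=\Sigma_{22}=2$, $\Sigma_{12}=0$ and $\nu_2=1$, so $\varphi$ is proportional to $(1+t^2)^{-2}$. The process is positive recurrent if and only if
$$
\nu_1<2/\pi .
$$

\subsection{Application: a tandem queue with batch transfers}\label{sec:tandem}

Let $x$ and $y$ be the lengths of two queues in tandem. Customers join the first queue at rate $\lambda>0$ while the second is busy, and at rate $\lambda_0>0$ while it is empty. The second queue serves single customers at rate $\mu$. When $x\ge1$, the first queue completes a batch at rate $2m/x$. The batch size is uniform on $\{0,\dots,x\}$, and the whole batch joins the second queue.

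The mean output rate of the busy first queue is $m$. So in every state the drift is that of the ordinary tandem with service rates $m$ and $\mu$. Let $\lambda<\min\{m,\mu\}$. By \cite[Theorems 3 and 4]{leskela}, the ordinary tandem is stable for every $\lambda_0$ if $m\ge\mu$. If $m<\mu$, its threshold for $\lambda_0$ is $m+m(m-\lambda)/(\mu-m)$.

\begin{theorem}\label{thm:tandem}
Let $\lambda<\min\{m,\mu\}$. The tandem with batch transfers is positive recurrent if
$$
\lambda_0<m+\frac{m(m-\lambda)}{m+\mu-\lambda},
$$
and it is null recurrent otherwise.
\end{theorem}

\begin{proof}
Take $\theta=\theta_0=w=\max\{x,1\}$, so that $a=1$. Let $R$ be uniform on $(0,1)$. Both $\Pi$ and $\Pi^0$ equal $2m$ times the law of $(R,1-R)$. Between jumps, $(\xi,\eta)$ has velocity $(\lambda,-\mu)$ and $(\xi^0,\eta^0)$ has velocity $(\lambda_0,0)$. Hence $\kappa(p)=\lambda p-2mp/(p+1)$, and we may take $\gamma=2m/\lambda-1>1$. In the free process, $X+Y$ is a random walk with drift $\lambda-\mu$. So $\bar f=\lambda-\mu<0$ by Lemma \ref{lem:free}.

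Since $d(U+V)=(\lambda-\mu)U\,dt$, we have $-Z=W/z_0-1$, where $W=\lambda\int_0^\infty U_t\,dt$ and $z_0=\lambda/(\mu-\lambda)$. The variable $W$ has density $\varphi(z)=\gamma(\gamma+1)z(1+z)^{-\gamma-2}$ (compare \cite{gp}). Indeed, by time reversal its law is the unique stationary law of the process that follows $\dot z=\lambda(1+z)$ and is multiplied by independent copies of $R$ at rate $2m$. The function $\varphi$ solves the level-crossing equation of that process,
$$
\lambda(1+z)\varphi(z)=2mz\int_z^\infty\varphi(t)\,t^{-1}dt .
$$
With $R$ independent of $W$, it follows that
$$
\Prob(RW>z)=(1+z)^{-\gamma},\qquad\Prob(W>z)=(\gamma+1)(1+z)^{-\gamma}-\gamma(1+z)^{-\gamma-1}.
$$
Lemma \ref{lem:limit}(iii) and a beta integral now give
$$
\E h_p(R,1-R)=\frac{\E(RW-z_0)_+^p}{\E(W-z_0)_+^p}=\frac{1}{\gamma+1-(\gamma-p)/(1+z_0)} .
$$
Therefore
$$
\Delta(p)=\lambda_0p-2m+\frac{2m\mu}{2m+(\mu-\lambda)(1+p)} .
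$$
This function is convex, and it is negative at $p=0$. The inequality $\Delta(1)<0$ is the stated condition. Theorem \ref{thm:main} gives recurrence, and it decides positive recurrence unless $\Delta(1)=0$.

Let $\Delta(1)=0$. By the explicit tail of $W$, the function $h_1$ is Lipschitz and its second derivatives are $O(1/u)$. Replacing the discrete uniform batch by a continuous one thus changes $\hat\theta\,Qh$ by $O(1)$. Taylor's formula and Lemma \ref{lem:limit}(iv) give $\hat\theta\,Qh=O(1)$. Proposition \ref{prop:crit} applies with $q=1/2$.
\end{proof}

This process also satisfies the hypotheses of \cite[Theorem 2]{sk} for every $\lambda_0$.

\section{Generalisations}\label{sec:gen}

\subsection{Processes on the half-plane}

Consider an irreducible process on $S\times\Z$. For $\pm y\ge1$ it jumps from $(x,y)$ to $(x',y\pm k)$ at rate $A^\pm_k(x,x')$, $k\ge-1$, and both phase generators $A^\pm$ are irreducible. It jumps from $(x,0)$ to $(x',k)$ at rate $B_k(x,x')$, $k\in\Z$.

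For each sign, let Assumptions 2--4 hold for the rates $A_k^\pm$ and for the boundary jumps with $k$ replaced by $(\pm k)_+$. We use the same $w$ and $\theta_0$ for both signs, and we take $a=\max\{\alpha_+,\alpha_-,\alpha_0,1\}$. This defines $\bar f_\pm$ and $J_\pm$.

\begin{theorem}\label{thm:half}
If $\bar f_+<0$, $\bar f_-<0$ and $\kappa_0(a)<J_+(a)+J_-(a)$, then the process is positive recurrent. It is not positive recurrent if $\kappa_0(a)>J_+(a)+J_-(a)$, both $J_\pm(a)$ are positive, and $\max\{\alpha_+,\alpha_-,\alpha_0\}\ge1$.
\end{theorem}

\begin{proof}
The level cannot change sign without visiting zero. So $N$ may be defined on each side separately, and \eqref{eq:QF} holds with $J_x$ equal to the sum of the two contributions.

In the proof of Theorem \ref{thm:main}(a), let $\omega_\pm$ be subsequential limits of the phase marginals of $\omega_t$ restricted to $\{\pm y\ge1\}$. If the process is not positive recurrent, each single state has vanishing mass, so the masses of $\omega_+$ and $\omega_-$ add up to one. The test functions $\1_{\{x=x_0,\,\pm y\ge1\}}$ give $\omega_\pm A^\pm=0$. The test function $|y|$ then gives $\omega_+(S)\bar f_++\omega_-(S)\bar f_-\ge0$, a contradiction.

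For the converse, apply \eqref{eq:exc} to each side. This shows that the boundary sum $\cM_0(p)$ and the two interior sums are all finite or all infinite. The rest of Lemma \ref{lem:div}, and the first case of Theorem \ref{thm:main}(b), are unchanged.
\end{proof}

In the two-queue model with coupled binomial catastrophes of \cite[Section 3.1]{sk}, the catastrophes also act at level zero. With all time scales equal to $1$, we get $\kappa_0(1)<0$ and $J_\pm=0$. Theorem \ref{thm:half} therefore confirms the stability condition stated there for that model.

\subsection{Cases left open}

We have not treated $\bar f=0$ or $\kappa(a)\ge0$. The case $\Delta(a)=0$ is settled only under the hypotheses of Proposition \ref{prop:crit}. When $\Delta$ is nowhere negative, we do not distinguish transience from null recurrence. Finally, when Assumption 5 fails, we prove only the sufficiency of the criterion. This includes processes with rapidly growing rates whose limiting level $V$ is decreasing.

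\end{document}
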